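# The Value of Multiple-Environment Games with Hidden Actions Cannot Be Approximated

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multiple-environment game is a two-player concurrent stochastic game whose transition function is one of finitely many candidates, fixed in advance and not announced. Both players see the states, but neither sees the actions of the other. We prove that the gap problem for reachability in these games is undecidable, already for two environments and fixed thresholds. For every $0<\varepsilon<1/2$, a constant number of environments makes it undecidable to separate value at least $1-\varepsilon$ from value at most $\varepsilon$. Both results hold for a worst-case environment and for a uniformly random one. With one player, or with one environment, the value is known to be approximable.

The construction also yields a finite zero-sum repeated game that has no limit value, although its state of nature never changes. Its signals are private and depend on that state. This refutes a conjecture of Ziliotto.

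## 1 Introduction

A multiple-environment Markov decision process (MEMDP) [17] describes a controller that sees the current state, but does not know which of finitely many transition functions, called environments, drives the system. The environment is fixed before the play starts. In a partially observable MDP, by contrast, the hidden data keep changing, and the reachability value cannot be approximated [6, 13].

Chatterjee, Doyen, Raskin and Sankur [5] showed that the value of an MEMDP with a parity objective can be approximated. Bordais and Raskin [3] improved the complexity and treated environments drawn from a prior. Fijalkow et al. [9] extended approximability, for reachability, to all posterior-deterministic POMDPs. These results share an explanation: a fixed unknown can be learned only once, so a bounded amount of learning determines the value up to a small error.

The same idea underlies the theory of repeated games with incomplete information, where a hidden state of nature is drawn once. The value of the $n$-stage game converges as $n\to\infty$ in each of the following cases:

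- only one player lacks information [1];
- the signals received during the play do not depend on the state [15];
- the players receive identical signals, which include the actions [10].

Mertens [14] conjectured convergence for all finite stochastic games with signals. Ziliotto [19] gave a counterexample in which the hidden state moves forever. He then conjectured convergence whenever the state consists of an observed component and a hidden component that never returns to a value it has left [20, Section 1.3]. To our knowledge, the question was open even for a constant hidden component and no observed one.

In this paper, we show that a fixed environment gives neither decidability nor convergence once there is an opponent and actions are hidden. We prove that:

- (a) the reachability value of concurrent games with visible states and hidden actions cannot be approximated, even with two environments (Theorem 9);
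- (b) there is a finite repeated game, with a constant state of nature and state-dependent private signals, whose $n$-stage and discounted values both fail to converge (Theorem 12).

The main idea is that sampling leaves a record. A player who has seen $t$ samples from an unknown distribution can imitate it for about $t$ steps, and not much longer. We build a finite gadget, called a *battery*, in which a failed imitation reveals part of the environment to the other player. Batteries record approximately how often a transition has been taken, although the game has no hidden memory. A concurrent game between two batteries compares one such count with the square of another. Repeated squaring then gives exact counters.

Several ingredients have earlier sources. Imitating samples is the subject of sample amplification [2]. Our matrices satisfy the classical ping-pong property [18], and our comparison game is a variant of hide-or-run [7]. Obtaining oscillation from a sparse set of available scales follows [19]. The reduction to two environments uses an authentication code [12] and a quadratic scoring rule [4]. Gensbittel, Pęski and Renault [11] used related mutual verification of reports to show that information structures are not compact for the value-based distance. Their separating games grow with the structure, whereas we need one finite game both to build the structures and to separate them.

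Thus the decidability of the gap problem for MEMDPs does not follow from the environment being fixed alone. Our proofs use hidden actions essentially, and they leave the limit-sure problem for this model open.

## 2 Definitions

We write $\mathcal D(X)$ for the set of distributions on a finite set $X$, and $[k]=\{1,\dots,k\}$. Logarithms are in base 2, and $\|\cdot\|$ is the maximum norm.

### 2.1 Multiple-Environment Games

A *multiple-environment game* (MEG) is a tuple $G=\langle Q,q_0,A,B,(\delta_e)_{e\in E}\rangle$. The sets of states, actions and environments are finite, and each $\delta_e:Q\times A\times B\to\mathcal D(Q)$ has rational probabilities. The available actions may depend on the state. The players choose their actions simultaneously.

A strategy of Player 1 is a map $\sigma:(QA)^*Q\to\mathcal D(A)$, and a strategy of Player 2 is a map $\tau:(QB)^*Q\to\mathcal D(B)$. Thus each player recalls the states and their own actions. By Kuhn's theorem, we may equivalently describe a strategy as a deterministic function of these observations and a private random seed.

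**Values.** Given a set of target states, let $\mathbb P_e^{\sigma,\tau}(\mathsf{Reach})$ be the probability of visiting it in environment $e$. The *worst-case value* and the *value under a prior* $\mu\in\mathcal D(E)$ are
$$\mathsf{Val}(G)=\sup_\sigma\inf_\tau\min_e\mathbb P_e^{\sigma,\tau}(\mathsf{Reach}),\qquad \mathsf{Val}_\mu(G)=\sup_\sigma\inf_\tau\sum_e\mu(e)\,\mathbb P_e^{\sigma,\tau}(\mathsf{Reach}).$$
Note that $\mathsf{Val}\le\mathsf{Val}_\mu$.

**Decision Problem.** The *gap problem* with thresholds $\alpha<\alpha'$ requires the answer Yes if the value is at least $\alpha'$, and No if it is at most $\alpha$. It is decidable when $|B|=1$, which is the case of MEMDPs [5, 3]. It is also decidable when $|E|=1$, which is the case of concurrent reachability games [8].

### 2.2 Signals and Rewards

In a *game with signals*, transitions have the form $\delta_e:Q\times A\times B\to\mathcal D(Q\times\Sigma\times\Sigma)$ for a finite set $\Sigma$. Each player privately observes one of the two signals, in addition to the new state. To *announce* something is to include it in both signals. Hidden actions can simulate signals.

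**Lemma 1.** *From a game with signals $G$ one can construct an MEG $G'$, with the same environments and with states $Q\times\Sigma\times\Sigma$, that has the following property. Every strategy of either player in $G$ has a counterpart in $G'$ such that each reply to the counterpart is matched by a reply in $G$ giving the same law to the sequence of $Q$-states in every environment.*

*Proof.* Identify $\Sigma$ with a cyclic group. Each player chooses a pad in $\Sigma$ as part of their action, and the new state displays each signal plus the pad of its recipient. The counterpart of a strategy uses independent uniform pads and follows the original strategy on the decoded signals. The opponent then sees only their own signal and an independent uniform element, which they can generate themselves in $G$. ∎

**Limit value.** Suppose that the environment is drawn from a prior, and that each step gives Player 1 a reward $g_e(q,a,b)\in[0,1]$, which is not announced. Let $v_n$ be the value for the expected average of the first $n$ rewards. Let $v_\lambda$ be the value when step $j\ge1$ has weight $\lambda(1-\lambda)^{j-1}$. Both games are determined [15]. The *limit value* exists if $v_n$ and $v_\lambda$ have a common limit as $n\to\infty$ and $\lambda\to0$.

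A *repeated game* is a game with signals, a prior and rewards in which $|Q|=1$.

**Concentration.** We use Azuma's inequality in this form: a sum of at most $m$ martingale differences in $\mathbb R^2$, each of norm at most $K$, has norm above $m\rho$ with probability at most $4\exp(-m\rho^2/2K^2)$.

## 3 Counting by Sampling

### 3.1 Example

One player, the examiner, secretly chooses the composition $x$ of a deck of cards. The other player, the holder, sees $t$ draws and must then produce draws that look genuine. The holder knows $x$ up to an error of about $t^{-1/2}$. The examiner therefore notices the imitation after many more than $t$ draws, but not after far fewer.

A finite game cannot store $x$, so it cannot check the examiner's complaint directly. Instead, the environment distorts the draws by a secret affine map on their way to the holder, and by the inverse map on their way back. An accurate imitation comes back as $x$ and reveals nothing. An inaccurate one comes back with an error whose direction identifies the map. The examiner justifies the complaint by naming the map.

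### 3.2 Batteries

Fix $k\ge2$. For $i\in[k]$ and $w\in\mathbb R^2$, let
$$\eta_i(w)=w_2-iw_1,\qquad T_iw=w+40k^2\,\eta_i(w)\cdot(1,i).$$
Since $\eta_i(1,i)=0$, the integer matrix $T_i$ has an integer inverse, obtained by changing the sign of the second term.

**Lemma 2.** *For every $w\ne0$, all indices $i\in[k]$ but at most one have the following property: if $\|g-T_iw\|\le\|w\|$, then $g_1\ne0$ and $|g_2/g_1-i|<1/2$.*

*Proof.* At most one index satisfies $|\eta_i(w)|<\|w\|/4k$. Indeed, two such indices would give $|w_1|<\|w\|/2k$, and then $|w_2|<\|w\|/4k+\|w\|/2$, which is impossible.

For any other index, write $g=a(1,i)+r$ with $|a|\ge10k\|w\|$ and $\|r\|\le2\|w\|$. Then $|g_1|\ge9k\|w\|$ and $|g_2-ig_1|=|r_2-ir_1|\le4k\|w\|$. ∎

**The secret.** The *cell* of $x\in[0,1)^2$ is the tuple $c(x)=(\lfloor T_j^{-1}x\rfloor)_{j\in[k]}$, with floors taken coordinatewise. There are finitely many cells, and the points of each form a polygon of rational area.

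The *secret* of a battery is a pair $(i,c)$. The index $i$ is uniform in $[k]$, and $c$ is the cell of an independent uniform point. The secret determines the affine bijection
$$F(x)=T_i^{-1}x-c_i.$$
Choose positive integers $R$ and $S\ge 2R$ such that, for all secrets,
$$F([0,1]^2)\subseteq[-R,R]^2,\qquad F^{-1}([-R,R]^2)\subseteq[-S/2,S/2]^2.$$

**The signals.** For $\|z\|\le S/2$, let $\nu(z)$ give probability $(1\pm z_1/S)/4$ to the vector $(\pm2S,0)$, and probability $(1\pm z_2/S)/4$ to $(0,\pm2S)$. This distribution has mean $z$ and is an affine function of $z$. Each of its four probabilities is at least $1/8$.

**The operations.** A battery has a *holder* and an *examiner*. At the outset the examiner is privately told $c$. There are three operations.

- *Charge.* The examiner chooses $a\in\{0,1\}^2$. The holder privately receives a draw from $\nu(F(a))$.
- *Drain.* The holder chooses $b\in\{-R,R\}^2$. The examiner privately receives a draw from $\nu(F^{-1}(b))$.
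- *Guess.* The examiner names an index, and the game ends. The examiner wins if this index is $i$, and the holder wins otherwise.

In our games, all charges precede all drains. We write $t$ for the number of charges, and use the slack factor
$$\theta(t)=2^{\sqrt{\log t}}.$$
It grows faster than every power of $\log t$ and more slowly than every positive power of $t$.

**Prescribed behavior.** The examiner draws a point $x$ uniformly from the cell $c$, once and for all. In each charge, the examiner independently chooses a random action with mean $x$. After exactly $\lceil t\theta(t)\rceil$ drains, the examiner computes the average drain signal minus $x$, calls it $g$, and guesses the index nearest to $g_2/g_1$ (any index if $g_1=0$).

The holder computes the average charge signal and clips it to a point $y\in[-R,R]^2$. In each drain, the holder independently chooses a random action with mean $y$.

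**Lemma 3.**

1. *The total variation distance between $\nu(z)^{\otimes d}$ and $\nu(z')^{\otimes d}$ is at most $\sqrt d\,\|z-z'\|$.*
2. *Let $u$ be uniform in $[0,1)^2$. Let $y$ be a function of $m\ge1$ independent draws from $\nu(u)$ and of an independent seed. Then $\mathbb P(\|y-u\|\le\rho)\le C\rho\sqrt m$ for an absolute constant $C$.*

*Proof.* (1) The relative entropy of one draw is at most its $\chi^2$-divergence, which is at most $2\|z-z'\|^2/S^2$. Add over the draws and apply Pinsker's inequality.

(2) Condition on the seed, on $u_2$, on the axis of each draw, and on the signs of the draws along the second axis. Then $u_1$ is still uniform. There remain $m'\le m$ signs, each positive with probability $p=(1+u_1/S)/2\in[1/4,3/4]$.

For each sequence of signs, the successful values of $u_1$ lie in an interval of length $2\rho$. The probability of success is therefore at most
$$2\rho\sum_{j=0}^{m'}\ \max_{p\in[1/4,3/4]}\binom{m'}{j}p^j(1-p)^{m'-j}.$$
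Each term of the sum is $O((m'+1)^{-1/2})$ by Stirling's formula. ∎

### 3.3 Programs and Duels

**Programs.** A *program* has 16 counters, initially zero, and a finite directed multigraph of locations. Each edge increments at most one counter. It also carries a *guard*, which is a set of assertions of the form $X>Y^2$ or $X<Y^2$, for counters $X,Y$. An edge may also lead to the sink $\mathsf{win}$, or to a *siege* on a counter, defined below. Every program begins with a path without guards that raises each counter to at least a constant $t_0$.

A program defines a game with signals and a prior. Each counter has two batteries, one held by each player. The environment is the tuple of the 32 independent secrets. The first step tells each examiner the relevant cells. Wins of Players 1 and 2 are represented by the sinks $\mathsf{win}$ and $\mathsf{lose}$.

At a location, Player 1 chooses an outgoing edge. Simultaneously, for each outgoing edge, Player 2 either accepts it or challenges one of its assertions. Both also supply charge actions. The chosen edge is announced.

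- If the edge was accepted, it is taken, and both batteries of its counter, if it has one, are charged.
- If it was challenged, the game enters the duel for the challenged assertion.

Counter values are not part of the state, but both players can compute them.

**Duels.** A duel is a single state, played between a *hider* and a *seeker*. Player 1 is the hider for the assertion $X>Y^2$, and the seeker for $X<Y^2$. The hider uses the battery of $X$ that they hold, and the seeker uses the battery of $Y$ that they hold.

In each step, each player chooses to *move* or *rest*, supplies a drain action, and may make a guess about the opposing battery. The first applicable rule is used:

1. If someone guesses, that guess ends the game. If both guess, only the hider's guess counts.
2. If both move, the seeker wins.
3. If exactly one moves, the seeker's battery is drained.
4. If neither moves, the hider's battery is drained.

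The rule used is announced. A *siege on $Y$* is a duel in which Player 1 is the seeker and the hider has no battery. In a siege the seeker cannot guess, and nothing happens under rule 4.

In a duel or siege, write $s$ for the value of $Y$ and $\theta=\theta(s)$. In a duel, write $h$ for the value of $X$. The hider is *favored* if $h\ge s^2\theta^6$, and the seeker is *favored* if $h\le s^2\theta^{-6}$. An assertion is *clearly true* if Player 1 would be favored in its duel, and *clearly false* if Player 2 would be.

**Careful strategies.** A strategy is *careful* if:

- it follows the prescribed behavior for every battery;
- in each step of a duel or siege, it moves independently with probability $1/(s\theta^2)$ as hider, and $\theta^2/s$ as seeker;
- its choices of edges or challenges depend only on the edges announced so far.

### 3.4 Analysis of Careful Strategies

Fix a careful player and an arbitrary opposing strategy. A battery held by the careful player *fails* if its index is guessed correctly after at most $t/\theta(t)$ drains. A battery examined by the careful player *fails* if that player makes a wrong guess about it.

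**Lemma 4.** *If $t_0$ is large enough in terms of $k$, then each battery fails with probability at most $2/k$.*

*Proof.* Below, $C$ denotes constants that depend only on $k$. Terms $o(1)$ vanish as $t_0\to\infty$, uniformly over programs and strategies. The opponent may influence $t$, so we need bounds that cover all values of $t$ together.

*The holder is careful.* Let $\bar x$ be the average of the examiner's $t$ charge actions. A charge signal minus the corresponding $F(a)$ is a bounded martingale difference. By Azuma's inequality and a union bound over $t$, the average signal is within $t^{-1/2}\theta(t)^{1/4}$ of $F(\bar x)$, except with probability
$$\sum_{t\ge t_0}4\exp\bigl(-\theta(t)^{1/2}/C\bigr)=o(1).$$
Clipping does not increase this error. So, outside the exceptional event,
$$\|F^{-1}(y)-\bar x\|\le Ct^{-1/2}\theta(t)^{1/4}.$$

Condition on the environment and on the play up to the start of the duel or siege. Since $\nu$ is affine, the drain signals are independent with law $\nu(F^{-1}(y))$. By Lemma 3(1), the first $\lfloor t/\theta(t)\rfloor$ of them can be coupled with independent draws from $\nu(\bar x)$, with error probability at most $C\theta(t)^{-1/4}=o(1)$.

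Now consider the modified game in which the drain signals are drawn from $\nu(\bar x)$. There, $i$ affects only the holder's charge signals and drain actions, and these affect nothing that the examiner observes. Since $i$ is also independent of $c$, a guess is correct with probability at most $1/k$. The failure probability is thus at most $1/k+o(1)$.

*The examiner is careful.* The examiner's point $x$ is uniform in $[0,1)^2$ and independent of $i$. The point $u=F(x)$ equals $T_i^{-1}x$ reduced modulo $\mathbb Z^2$. Each $T_i^{-1}$ preserves the uniform measure on the torus, so $u$ is uniform and independent of $i$.

Given $(i,x)$, the charge signals are independent with law $\nu(u)$. Draw an infinite sequence $\xi_1,\xi_2,\dots$ of them in advance. The examiner makes no use of the drain signals before guessing. Hence, until that guess, the announcements and the holder's actions are functions of the charge signals delivered so far and of randomness independent of $(i,u,\xi)$.

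Suppose that $d=\lceil t\theta(t)\rceil$ drains occur. Let $\bar y$ be the average of the holder's $d$ drain actions, and put
$$w=\bar y-u,\qquad \rho(t)=t^{-1/2}\theta(t)^{-1/4}.$$
By the preceding paragraph, the occurrence of these drains and the vector $w$ are jointly independent of $i$. Moreover, $F^{-1}(\bar y)-x=T_iw$. By Lemma 2, the guess is correct unless one of the following three events occurs.

- $\|w\|\le\rho(t)$. When $2^{j-1}<t\le2^j$, the point $\bar y$ is determined by $\xi_1,\dots,\xi_{2^j}$ and independent randomness. By Lemma 3(2), the total probability of this event is at most
$$\sum_{j\ge\log t_0}C\rho(2^{j-1})\,2^{j/2}\le \sum_{j\ge\log t_0}2C\cdot2^{-\sqrt{j-1}/4}=o(1).$$
- $w\ne0$, and $i$ is the exceptional index of Lemma 2 for $w$. By independence, this has probability at most $1/k$.
- $\|g-T_iw\|>\rho(t)$. Condition on the play up to the start of the duel or siege, and apply Azuma's inequality to the drain signals. As $d\rho(t)^2\ge\theta(t)^{1/2}$, this has probability $o(1)$. ∎

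Given $\varepsilon>0$, we fix $k\ge128/\varepsilon$. We then fix $t_0$ large enough for Lemma 4, for $6/\theta(t_0)\le\varepsilon/2$, and for the elementary inequalities below. In particular, the set of environments depends only on $\varepsilon$.

**Lemma 5.** *For a careful player against any strategy, the following statements hold together with probability at least $1-\varepsilon$.*

1. *If a duel starts in which the careful player is favored, that player wins it within $s^2\theta^4$ steps.*
2. *If a siege starts and Player 2 is the careful player, then Player 2 wins it within $s^2\theta^4$ steps.*
3. *If a siege starts and Player 1 is the careful player, then Player 1 does not lose during its first $s^2\theta^{-4}$ steps.*

*Proof.* By Lemma 4, some battery fails with probability at most $64/k\le\varepsilon/2$. A play contains at most one duel or siege. Conditionally on the play up to its start, we bound the probability of the other exceptions by $6/\theta$.

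*The careful player is the hider.* The hider guesses after $d=\lceil s\theta\rceil\le2s\theta$ drains of the seeker's battery. Every move of the seeker drains this battery or ends the game. So rule 2 is applied with probability at most $d/(s\theta^2)\le2/\theta$.

Every move of the hider also drains this battery or ends the game. The expected duration is therefore at most $ds\theta^2+1\le3s^2\theta^3$. The duration exceeds $s^2\theta^4$ with probability at most $3/\theta$.

In a duel where the hider is favored, we have $h/\theta(h)\ge s^2\theta^4$. This holds because $t/\theta(t)$ is increasing and $\theta(s^2\theta^6)\le\theta^2$. So, if no battery fails and neither exception occurs, the game ends with a correct guess by the hider or a wrong guess by the seeker.

*The careful player is the seeker.* Put $p=\theta^2/s\le1/2$. Each move of the hider ends the game with probability at least $p$. So the hider moves at most $s/\theta^2$ times in expectation.

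In a duel where the seeker is favored, the seeker guesses after $d=\lceil h\theta(h)\rceil\le2s^2\theta^{-4}$ drains of the hider's battery. A step in which the hider rests and nobody guesses drains that battery with probability at least $1/2$. There are thus at most $2d$ such steps in expectation.

The expected number of drains of the seeker's battery is therefore at most $s/\theta^2+2dp\le5s/\theta^2$. This number exceeds $s/\theta$ with probability at most $5/\theta$. The expected duration is at most $s/\theta^2+2d+1\le s^2$, so the duration exceeds $s^2\theta^4$ with probability at most $1/\theta$. Outside these events, the seeker wins in time unless a battery fails.

In the first $s^2\theta^{-4}$ steps of a siege, the expected number of drains is at most $s/\theta^2+ps^2\theta^{-4}=2s/\theta^2$. This number exceeds $s/\theta$ with probability at most $2/\theta$. Otherwise the seeker can lose in these steps only by a failure. ∎

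### 3.5 Repeated Squaring

Duels compare counters only approximately. However, squaring doubles the logarithm of a counter, so the relative errors in the logarithm are summable. Put $\ell_0=\log t_0$, and define
$$f^\pm(\ell)=2\ell\pm7\sqrt\ell,\qquad \ell_0^\pm=\ell_0,\qquad \ell_{r+1}^\pm=f^\pm(\ell_r^\pm).$$
For large $t_0$, both functions are increasing on $[\ell_0,\infty)$, and $\ell_r^\pm\ge1.5^r\ell_0$. The products of the factors $1\pm3.5/\sqrt{\ell_r^\pm}$ then tend to 1 as $t_0\to\infty$. We may therefore assume that, for all $r$,
$$0.99\cdot2^r\ell_0\le\ell_r^-\le\ell_r^+\le1.01\cdot2^r\ell_0,\qquad\text{and hence}\qquad \ell_r^+<\ell_{r+1}^-. \tag{1}$$

A pair $(U,L)$ of integers, both at least $t_0$, has *level $r$* if $\log U\ge\ell_r^-$ and $\log L\le\ell_r^+$. It has *exact level $r$* if both logarithms lie in $[\ell_r^-,\ell_r^+]$. Our programs are designed so that Player 1 gains nothing by making $U$ too large or $L$ too small.

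Let $\mathsf{Sq}(U,L;U',L')$ be the guard $\{U'>U^2,\ L'<L^2\}$.

**Lemma 6.**

1. *If $(U,L)$ has level $r$ and no assertion of $\mathsf{Sq}(U,L;U',L')$ is clearly false, then $(U',L')$ and $(U',L'+1)$ have level $r+1$.*
2. *If $(U,L)$ has exact level $r$, then the* target values *$U'=\lceil U^2\theta(U)^6\rceil$ and $L'=\lfloor L^2\theta(L)^{-6}\rfloor$ make both assertions clearly true, and $(U',L')$ has exact level $r+1$.*

*Proof.* In the first case, $\log U'\ge f^-(\log U)$ and $\log(L'+1)\le f^+(\log L)$. In the second case, the assertions are clearly true by definition. Also, $\log U'$ lies between $f^-(\log U)$ and $f^+(\log U)$, and likewise for $L'$ and $L$. Both claims follow because $f^-$ and $f^+$ are increasing. ∎

## 4 The Gap Problem

### 4.1 Simulating Two-Counter Machines

A two-counter machine has instructions that increment a counter, and instructions that test a counter for zero and decrement it if it is positive. It is undecidable whether a deterministic machine of this kind halts when started with both counters at zero [16].

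**Lemma 7.** *Fix $\varepsilon>0$. From a two-counter machine one can construct a game with signals and a prior, whose environments and prior depend only on $\varepsilon$, such that:*

- *if the machine halts, then for some $N$, Player 1 can ensure that $\mathsf{win}$ is reached within $N$ steps with probability at least $1-\varepsilon$;*
- *otherwise, Player 2 can ensure that $\mathsf{win}$ is reached with probability at most $\varepsilon$.*

*Proof.* Represent the $j$-th counter of the machine as $I_j-D_j$, using four *registers* that only increase. An increment of the machine increments $I_j$. At a test, Player 1 chooses the branch. The zero branch checks $I_j\le D_j$. The other branch increments $D_j$ and then checks $D_j\le I_j$. The halting instruction leads to $\mathsf{win}$. A path passes all its checks exactly when it follows the computation of the machine.

Each register is implemented by four program counters $U,L,U',L'$, initialized to $t_0$. Incrementing the register uses two successive locations.

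- The first has unguarded loops that increment $U'$ and $L'$, and an exit guarded by $\mathsf{Sq}(U,L;U',L')$.
- The second has unguarded loops that increment $U$ and $L$, and an exit guarded by $\mathsf{Sq}(U',L';U,L)$.

A check $J\le K$ between registers is an edge guarded by $U_J<L_K^2$. Below, $n$ and $m$ denote the values of $J$ and $K$ at such a check.

Suppose that the machine halts. Player 1 plays carefully, follows the computation, and raises the counters to the target values of Lemma 6. By (1), these exceed the previous values. A register of value $n$ then has a pair $(U,L)$ of exact level $2n$. Each check has $n\le m$, so
$$\log U_J\le\ell_{2n}^+<\ell_{2m+1}^-\le f^-(\log L_K).$$
Thus all assertions on this finite path are clearly true. By Lemma 5, Player 1 wins in bounded time with probability at least $1-\varepsilon$.

Suppose that the machine does not halt. Player 2 plays carefully and challenges exactly when a guard contains a clearly false assertion, choosing such an assertion. Until then, by Lemma 6, the pair $(U,L)$ of a register has level $2n$ after $n$ completed increments. A path to $\mathsf{win}$ must contain a check with $n>m$. At this check,
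$$\log U_J\ge\ell_{2n}^->\ell_{2m+1}^+\ge f^+(\log L_K),$$
so its assertion is clearly false. Hence $\mathsf{win}$ can be reached only through a duel in which Player 2 is favored, and Lemma 5 applies. ∎

### 4.2 Reducing to Two Environments

Lemma 7 needs an environment that is unknown to both players. Under the worst-case semantics, Player 2 in effect knows the environment. We therefore share a simulated environment between the players, and use the real environment only to keep Player 1 truthful.

Let $G$ be a game from Lemma 7, with environments $E$ and prior $\mu$. Fix a prime $p$ and a map $\pi:\mathbb F_p\to E$ whose fibers all have at least $1/\varepsilon$ elements.

**Tokens.** Two *tokens* $x,y\in\mathbb F_p^2$ *match* if $x_2+y_2=x_1y_1$. Draw $e$ from $\mu$, draw $\phi$ uniformly from $\pi^{-1}(e)$, and draw $x$ uniformly and independently. Let $y$ be the unique token that matches $x$ and satisfies $x_1+y_1=\phi$. For each $\phi$, the map $x\mapsto y$ is a bijection. Hence each token alone is uniform and independent of $\phi$.

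**Audits.** An *audit* consists of:

- a finite set $Z$;
- for each $z\in Z$ and each token $x$, the law of a *certificate* $\zeta$;
- probabilities $W(z,x',\zeta',\beta)$, where $\beta\in\{0,1\}$.

We require that there are numbers $w_x\ge0$ and $\gamma>0$ with the following properties.

- **(A1)** For all $z,x,\beta$, the expectation over $\zeta$ of $W(z,x,\zeta,\beta)$ is $w_x+\gamma\beta$.
- **(A2)** Let $z$ be uniform, and condition on $(x,\zeta)$. For all $x',\zeta',\beta$, the expectation of $W(z,x',\zeta',\beta)$ is at most $w_x+\gamma\beta$ if $x'=x$, and at most $w_x+\varepsilon\gamma$ if $x'\ne x$.

**The game $G'$.** Its set of environments is $Z$. The first step privately sends $(x,\zeta)$ to Player 1 and $y$ to Player 2, and enters the initial state of $G$.

In each state $q$ of $G$, both players choose an action of $G$. In addition, Player 1 submits a pair $(x',\zeta')$ and may ask to quit, and Player 2 submits a token $y'$.

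- If $x'$ and $y'$ do not match, or if $q=\mathsf{win}$, the game stops with $\beta=1$.
- Otherwise, if Player 1 asks to quit, the game stops with $\beta=0$.
- Otherwise, one step of $G$ is executed in environment $\pi(x'_1+y'_1)$.

On stopping, the game enters a target sink with probability $W(z,x',\zeta',\beta)$, and another sink otherwise. Let $\alpha$ be the average of the numbers $w_x$.

**Lemma 8.** *If the machine halts, then $\mathsf{Val}(G')\ge\alpha+(1-2\varepsilon)\gamma$. Otherwise, the value of $G'$ under the uniform prior is at most $\alpha+3\varepsilon\gamma$.*

*Proof.* Suppose that one player always submits the data received and follows a strategy of $G$. Define the *ideal play* as the real one, except that the first false token submitted by the other player is always declared not to match.

Until it stops, the ideal play is a play of $G$ in environment $e$. The other player's initial data serve in it as a private seed independent of $e$. Given these data, the environment $e$, and that player's actions and observations in the ideal play, $\phi$ is uniform in $\pi^{-1}(e)$.

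A false token $x'\ne x$ matches $y$ exactly when
$$x'_2-x_2=(x'_1-x_1)(\phi-x_1).$$
This holds for at most one value of $\phi$. The case $y'\ne y$ is symmetric. So the real and ideal plays differ with probability at most $\varepsilon$.

Suppose that the machine halts. Player 1 submits $(x,\zeta)$, follows the strategy of Lemma 7 for $N$ steps, and then quits. Fix $z$ and a strategy of Player 2. The ideal play stops with $\beta=1$ with probability at least $1-\varepsilon$. The real play always stops, and does so with $\beta=1$ with probability at least $1-2\varepsilon$. Given $x$, the value of $\beta$ is independent of $\zeta$. The first bound follows from (A1).

Suppose that the machine does not halt. Player 2 submits $y$ and follows the strategy of Lemma 7. The real play then visits $\mathsf{win}$ with probability at most $2\varepsilon$. Before stopping, the play depends on $z$ only through $\zeta$, so (A2) applies to the final submission. A stop with $x'=x$ and $\beta=1$ can occur only at $\mathsf{win}$. A play that never stops contributes $0\le w_x$. The target is therefore reached with probability at most $\alpha+\varepsilon\gamma+2\varepsilon\gamma$. ∎

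**Theorem 9.** *The following statements hold for MEGs with reachability objectives, both for the worst-case value and for the value under the uniform prior.*

1. *There are fixed rational thresholds for which the gap problem is undecidable on MEGs with two environments.*
2. *For every $0<\kappa<1/2$, there is $m$ such that the gap problem with thresholds $\kappa$ and $1-\kappa$ is undecidable on MEGs with $m$ environments.*

*Proof.* By Lemmas 1 and 8, and since $\mathsf{Val}\le\mathsf{Val}_\mu$, it suffices to give suitable audits.

(1) Take $\varepsilon=1/8$ and $Z=\{-1,1\}$. Assign to the $p^2$ tokens the distinct biases $b_x\in\{1/p^2,2/p^2,\dots,1\}$. The certificate $\zeta\in\{-1,1\}$ has mean $b_xz$. Put $\gamma=1/(8p^4)$ and
$$W(z,x',\zeta',\beta)=(1-\gamma)\Bigl(1-\tfrac14(z-b_{x'}\zeta')^2\Bigr)+\gamma\beta,\qquad w_x=(1-\gamma)\,\frac{3+b_x^2}{4}.$$
For fixed $z$ and $x$, the expectation of $(z-b_x\zeta)^2$ is $1-b_x^2$. This gives (A1).

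For uniform $z$, we have $\mathbb E[z\mid x,\zeta]=b_x\zeta$, and therefore
$$\mathbb E\bigl[(z-b_{x'}\zeta')^2\mid x,\zeta\bigr]=1-b_x^2+(b_x\zeta-b_{x'}\zeta')^2.$$
If $x'\ne x$, the last term is at least $p^{-4}$. It lowers the expectation of $W$ by at least $(1-\gamma)/(4p^4)\ge\gamma$. This gives (A2).

The thresholds are $\alpha+3\gamma/8$ and $\alpha+3\gamma/4$. They do not depend on the machine.

(2) Take $\varepsilon\le\kappa/3$ and an integer $M\ge1/\varepsilon$. Let $Z$ be the set of functions $\mathbb F_p^2\to[M]$, and let $\zeta=z(x)$. Put $W=\beta$ if $\zeta'=z(x')$, and $W=0$ otherwise.

For uniform $z$ and $x'\ne x$, the value $z(x')$ is uniform given $(x,\zeta)$. So (A1) and (A2) hold with $w_x=0$ and $\gamma=1$. ∎

## 5 The Limit Value

### 5.1 An Oscillating Game

Call a game *progressive* if it has two sinks $\mathsf{win}$ and $\mathsf{lose}$, and its other states can be linearly ordered so that no transition between them goes downward.

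**Lemma 10.** *For every $\varepsilon>0$, there is a progressive game with signals and a prior such that*
$$\limsup_n v_n\ge1-\varepsilon,\qquad\liminf_n v_n\le\varepsilon,$$
*and the same bounds hold for $v_\lambda$ as $\lambda\to0$. Its rewards depend only on the state, and equal 1 at $\mathsf{win}$ and 0 at $\mathsf{lose}$.*

*Proof.* We use a program with four active counters. It initializes $U,L,L'$ to $t_0$ and $U'$ to $t_0^2$. It then enters a single location with the following edges:

- unguarded loops that increment $U$ and $U'$;
- a loop that increments $L'$, guarded by $\mathsf{Sq}(U,L;U',L')$;
- a loop that increments $L$, guarded by $\mathsf{Sq}(U',L';U,L)$;
- an unguarded edge to the siege on $L$.

The resulting game is progressive. The reward is 1 in the siege and at $\mathsf{win}$, and 0 elsewhere. Let $j$ be large, and put $m=4^j\ell_0$.

*Horizons that favor Player 1.* Player 1 plays carefully and raises $U',L',U,L$, in this order, to the target values of Lemma 6. After $j$ such cycles, Player 1 starts the siege. All assertions along this path are clearly true.

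By (1), the path has length $O(2^{1.01m})$. Any duel along it has $\log s\le0.505m$, and the siege has $\log s\ge0.99m$. By Lemma 5, with probability at least $1-\varepsilon$, the reward is 1 at every step between $2^{1.2m}$ and $2^{1.8m}$.

For $n=\lceil2^{1.5m}\rceil$ and $\lambda=1/n$, the total weight of these steps tends to 1 as $j\to\infty$. This gives the bounds on the upper limits.

*Horizons that favor Player 2.* Player 2 plays carefully and challenges clearly false assertions, as in Lemma 7. Until a challenge occurs, $(U,L)$ has some even level and $(U',L')$ has some odd level. Indeed, the initial levels are 0 and 1. Incrementing $U$ or $U'$ preserves levels, and Lemma 6(1) covers the other two loops.

Assume that the conclusions of Lemma 5 hold. Then a play with a duel earns nothing, and neither does a play that loops forever. Suppose that the siege starts while $(U,L)$ has even level $r$.

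- If $r\le2j$, then $\log L\le1.01m$. Player 2 wins the siege within $2^{2.1m}$ steps.
- If $r\ge2j+2$, then at least $U\ge2^{3.96m}$ steps have passed before the siege.

So, with probability at least $1-\varepsilon$, the first $2^{3.9m}$ steps earn at most $2^{2.1m}$ in total. For $n=\lceil2^{3m}\rceil$ and $\lambda=1/n$, both values are at most $\varepsilon+o(1)$ as $j\to\infty$. ∎

### 5.2 Removing the States

A progressive game changes state only a bounded number of times. We can therefore replace its states by passwords that are part of the environment.

**Lemma 11.** *Let $G$ be a game as in Lemma 10, and let $M\ge1$ be an integer. There is a repeated game whose values $v_n$ and $v_\lambda$ differ from those of $G$ by at most $2/M$, for all $n$ and $\lambda$.*

*Proof.* The new environment consists of an environment of $G$ and an independent uniform password in $[M]$ for each state. The exception is the initial state, whose password is a constant that we regard as already announced.

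In each step, each player chooses an action of $G$ for every non-sink state. Each also makes a *claim*, which consists of a state and a password. A claim is *valid* if its password is correct. Player 1 cannot claim $\mathsf{lose}$, and Player 2 cannot claim $\mathsf{win}$. The first applicable rule is used:

1. If some sink is validly claimed, both signals are blank. The reward is 1 if only $\mathsf{win}$ is validly claimed, 0 if only $\mathsf{lose}$ is, and $1/2$ if both are.
2. If both claims are invalid, the signals are blank and the reward is 0.
3. If exactly one claim is invalid, the winning sink of the other player is announced together with its password. The reward is that of this sink.
4. Otherwise, one step of $G$ is executed from the larger of the two claimed states, with its reward and signals. The successor state is announced together with its password.

Given a strategy in $G$, Player 1 follows it on the announced states and always claims the last announced pair. If $\mathsf{lose}$ is announced, Player 1 continues arbitrarily.

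Call a claim of Player 2 *improper* if that pair has not been announced. As long as no claim is improper and no sink is announced, rule 4 simulates $G$ exactly.

Define the ideal play by declaring invalid the first improper claim, if it is made before a sink is announced. This claim is either certainly invalid, or it concerns a password that has had no influence on the play. So the real and ideal plays differ with probability at most $1/M$.

Up to that claim, Player 2 follows a strategy of $G$, with the passwords as a private seed. Extend this strategy arbitrarily. The ideal play then simulates the resulting play of $G$, except that an improper claim gives reward 1 and causes $\mathsf{win}$ to be announced.

If $\mathsf{lose}$ is announced, all later rewards in $G$ are 0. If $\mathsf{win}$ is announced, rule 1 applies forever. The password of $\mathsf{lose}$ then never affects an observation, because rewards are not announced. At each later step, Player 2 claims it validly with probability at most $1/M$, and the reward is 1 otherwise.

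Thus, at every step, the expected reward in the real play is at least the one in $G$ minus $2/M$. The argument for Player 2 is symmetric. ∎

**Theorem 12.** *For every $\varepsilon>0$, there is a finite repeated game, with a fixed hidden environment, hidden actions and environment-dependent private signals, such that*
$$\limsup_{n\to\infty}v_n\ge1-\varepsilon,\quad \limsup_{\lambda\to0}v_\lambda\ge1-\varepsilon,\quad \liminf_{n\to\infty}v_n\le\varepsilon,\quad \liminf_{\lambda\to0}v_\lambda\le\varepsilon.$$
*The same bounds hold for some MEG with a prior, without signals, whose rewards depend only on the visible state. In particular, the limit value need not exist in either model.*

*Proof.* Apply Lemma 10 with $\varepsilon/2$. The first statement follows from Lemma 11 with $M\ge4/\varepsilon$, and the second from Lemma 1. ∎
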